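# Sharp Rates of Strong Gaussian Approximation for the Empirical Density of an Ergodic Diffusion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For stationary scalar ergodic diffusions with continuous coefficients, Van Zanten proved that the normalized empirical density $\sqrt t(f_t/f-1)$ converges weakly, uniformly on compact intervals. Assuming that the limiting variance is finite, we determine how closely $t(f_t/f-1)$ can follow a Wiener process with the limiting covariance, for all $t$ simultaneously. An almost sure error $o(\log t)$ is never possible, even at a single point. The error $O(\log t)$ is attainable on a compact interval, uniformly and even in the norm of Lévy's modulus of continuity, if and only if Rosenblatt's condition $G_2$ holds. For $p>2$, the error $o(t^{1/p})$ is attainable if and only if a hitting time has a finite moment of order $p-1$. Every exponent in $(0,1/2)$ is critical for some diffusion satisfying Van Zanten's conditions. Under a stronger integrability condition, the logarithmic lower bound is attained up to a constant factor at all points of the state space at once.

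*Mathematics Subject Classification:* 60F17, 60J55, 60J60, 62G07.

*Keywords and Phrases:* Ergodic diffusions, empirical density, strong approximation, lower bounds, spectral gap.

## 1 Introduction

The occupation measure of a scalar diffusion has a density, so the invariant density can be estimated without smoothing. Let $X$ be a stationary, ergodic solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$

with invariant density $f$, and let $f_t$ be the density of its empirical measure on $[0,t]$. Extending work of Kutoyants [13], Van Zanten [22, theorem 3.2] showed that $\sqrt t(f_t/f-1)$ has a Gaussian weak limit in $\ell^\infty(I)$ for compact intervals $I$. His results on kernel estimators of $f$, its derivatives and the drift all rest on this theorem. It uses two integrability conditions, $C_1$ and $C_2$, in place of the mixing condition $G_2$ of Rosenblatt [20] that Banon [3] had assumed.

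In this paper we ask how far that theorem can be strengthened. We write

$$t\big(f_t(x)/f(x)-1\big)=G_t(x)+R_t(x), \tag{1.2}$$

where $G$ is a function-valued Wiener process and $G_1$ has the law of the weak limit. The problem is to find the smallest possible growth of $R_t$ over all joint constructions of $X$ and $G$.

Van der Vaart and Van Zanten [21] removed condition $C_1$ and characterized weak convergence on the whole state space. Aeckerle-Willems and Strauch [1, 2] obtained concentration inequalities and optimal uniform rates of estimation. These results do not bound $R_t$.

Strong approximations are available for finitely many additive functionals. Pengel and Bierkens [18] give polynomial errors for Markov processes. Merlevède and Rio [17] reach the logarithmic error of Komlós, Major and Tusnády [12] for geometrically ergodic chains, and Bashtova and Shashkin [5] reach it for vector-valued cumulative processes. For a continuum of levels, Csáki, Csörgő, Földes and Révész [7] approximate Brownian local time by a Wiener sheet with a polynomial error. The errors in [9], for empirical distribution functions of dependent sequences, are polynomial too. Even for independent observations, the time-uniform bound in [12] is $(\log n)^2$.

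We assume $C_2$, which says that the limiting variance $v(x)=E\,G_1(x)^2$ is finite. We first show that every joint construction satisfies

$$\liminf_{t\to\infty}\frac{\sup_{s\le t}|R_s(x)|}{\log t}\ge\frac{v(x)}4\quad\text{a.s.}, \tag{1.3}$$

and that the error is at least of the order of the longest excursion from $x$ (see theorem 3.1).

We then show that these obstructions at a single point give the right rates for the whole curve. On compact intervals, the error $O(\log t)$ is attainable exactly under $G_2$ (see theorem 3.2). Thus the condition that [22] dispensed with is the one that characterizes the best rate. Polynomial rates are characterized by moments of hitting times (see theorem 3.3). In particular, $C_1$ and $C_2$ guarantee no error exponent below $1/2$ (see example 3.4). Under a stronger tail condition, (1.3) is sharp up to a constant for all $x$ simultaneously (see theorem 3.5).

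The lower bounds adapt arguments of Bártfai [4] and Breiman [6] for partial sums. The main work is the matching construction. From [17] we borrow the idea of adapting a Haar basis to a random clock, and the scheme for passing from regeneration times to real time. The new ingredients are a deterministic inequality for this change of basis (lemma 4.2) and its use at every level of the Ray–Knight equation (lemma 4.5). This makes the approximation error a martingale in the space variable, so that uniformity in space costs no additional logarithm.

## 2 Model assumptions

The coefficients $b$ and $\sigma>0$ are continuous on an open interval $(l,r)$, and (1.1) has a unique solution in $(l,r)$ for every starting point. Fix $x_0\in(l,r)$. We suppose that the constant $D$ in

$$f(x)=\frac1{D\sigma^2(x)}\exp\Big(2\int_{x_0}^x\frac{b(y)}{\sigma^2(y)}\,dy\Big)$$

can be chosen to make $f$ a probability density, and that the scale function

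$$S(x)=\int_{x_0}^x\frac{dy}{\sigma^2(y)f(y)} \tag{2.1}$$

maps $(l,r)$ onto $\mathbb R$. This is positive recurrence. We write $\mu$ and $F$ for the measure and the distribution function belonging to $f$, and we take $X_0\sim\mu$.

The empirical density $f_t$ is the continuous function such that $\int_0^tg(X_s)\,ds=t\int gf_t\,dx$ for all bounded measurable $g$. The first time at which $X$ visits $x$ is denoted by $T_x$.

## 3 Main results

We use three conditions, the first of which keeps its name from [22].

$$C_2:\quad\int\Big(\frac{F(1-F)}{\sigma f}\Big)^2d\mu<\infty.$$

$$C_3:\quad\int|S|\Big(\frac{F(1-F)}{\sigma f}\Big)^2d\mu<\infty.$$

$G_2$: For some $s>0$, the transition operator $P_s$ has norm less than $1$ on the mean-zero functions in $L^2(\mu)$.

Clearly $C_3$ implies $C_2$. Condition $C_1$ of [22] requires $\sigma^2$, $|b|^{1+\varepsilon}$ and $|x|^{1+\varepsilon}$ to be $\mu$-integrable for some $\varepsilon>0$. We do not assume it.

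Under $C_2$, the functions $\lambda_x=2(1_{(x,r)}-F)/(\sigma f)$ belong to $L^2(\mu)$. A *coupling on an interval* $I$ is a joint construction of $X$ and a continuous, centered Gaussian field $\{G_t(x):t\ge0,\,x\in I\}$ with

$$E\,G_s(x)G_t(y)=(s\wedge t)\langle\lambda_x,\lambda_y\rangle_{L^2(\mu)}.$$

No restriction is placed on the dependence between $X$ and $G$. We define $R_t$ by (1.2) and put $v(x)=\|\lambda_x\|^2_{L^2(\mu)}$ and $R_t^*(x)=\sup_{s\le t}|R_s(x)|$.

**Theorem 3.1.** *Suppose that $C_2$ holds. Let $\zeta_t(x)$ be the length of the longest subinterval of $[0,t]$ during which $X$ avoids $x$. For every coupling on an interval containing $x$, almost surely,*

$$\liminf_{t\to\infty}\frac{R^*_t(x)}{\log t}\ge\frac{v(x)}4>0\qquad\text{and}\qquad\zeta_t(x)=O(R_t^*(x)).$$

The proof is in section 4.2. For the matching upper bounds, put $\omega(\delta)=\sqrt{\delta\log(e+1/\delta)}$ and

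$$[g]_I=\sup_{x\ne y\in I}\frac{|g(x)-g(y)|}{\omega(|x-y|)},\qquad\|g\|_I=\sup_I|g|+[g]_I.$$

Up to a constant, $\omega$ is the exact modulus of continuity of Brownian motion.

**Theorem 3.2.** *Suppose that $C_2$ holds. Let $I\subseteq(l,r)$ be a compact interval and let $x\in I$. The following are equivalent.*

1. *Condition $G_2$ holds.*
2. *Some coupling on $I$ satisfies $R_t(x)=O(\log t)$ a.s.*
3. *Some coupling on $I$ satisfies $\|R_t\|_I=O(\log t)$ a.s.*

**Theorem 3.3.** *Suppose that $C_2$ holds. Let $I\subseteq(l,r)$ be a compact interval, let $x\in I$ and let $p>2$. The following are equivalent.*

1. *$E\,T_x^{p-1}<\infty$.*
2. *Some coupling on $I$ satisfies $R_t(x)=O(t^{1/p})$ a.s.*
3. *Some coupling on $I$ satisfies $\|R_t\|_I=o(t^{1/p})$ a.s.*

All critical exponents below $1/2$ occur within the class considered in [22].

**Example 3.4.** *Let $\kappa>3/2$, $\sigma=1$ and $b(x)=-\kappa x/\max(1,x^2)$ on $\mathbb R$, and put $\alpha=2/(2\kappa+1)$. Then $C_1$ and $C_2$ hold. No coupling has $R_t(x)=O(t^\alpha)$ a.s. at any point $x$. For every $\varepsilon>0$ and every compact interval $I$, some coupling has $\|R_t\|_I=o(t^{\alpha+\varepsilon})$ a.s.*

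*Proof.* Outside $[-1,1]$ the density $f$ is proportional to $|x|^{-2\kappa}$, which gives $C_1$ and $C_2$. By theorem 3.3, applied to intervals containing $0$, it suffices to show for $q>1$ that $E\,T_0^q<\infty$ if and only if $q<\kappa-1/2$.

While $|X|>1$, the process $|X|$ is a Bessel process of dimension $1-2\kappa$. Started at $y$, such a process reaches $0$ at a time distributed as $y^2/(2\Gamma)$, where $\Gamma$ is a gamma variable of shape $\kappa+1/2$ (see [10]). For $q<\kappa+1/2$, the time that $X$ needs to go from $y$ to $[-1,1]$ therefore has $q$-th moment at most $C|y|^{2q}$.

The time from $\pm1$ to $0$ then has a finite $q$-th moment as well. Indeed, it consists of a geometric number of exits from $\{0<|x|<2\}$, each failure being followed by a return from $\pm2$ to $\pm1$.

In the other direction, scaling shows that the passage from $y$ to $y/2$ lasts longer than $y^2$ with a positive probability that is the same for all $|y|\ge2$. Integrating both bounds against $\mu$ proves the claim. $\square$

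Under $C_3$ the interval need not be compact, and the dependence on $x$ in theorem 3.1 turns out to be of the right order.

**Theorem 3.5.** *Suppose that $C_3$ holds. Then some coupling on $(l,r)$ satisfies*

$$\sup_{x\in(l,r)}\frac{|R_t(x)|}{v(x)}=O(\log t)\quad\text{a.s.}$$

For the Ornstein–Uhlenbeck process, the integrand in $C_3$ times $f$ is $O(|x|^{-3})$, and $fv$ is bounded. Hence $\sup_{x\in\mathbb R}|t(f_t-f)(x)-f(x)G_t(x)|=O(\log t)$ in that case. We do not know whether $G_2$ can replace $C_3$ in theorem 3.5.

The modulus in theorem 3.2 gives a result for the derivative estimators of [22],

$$\hat f^{(m)}_{t,h}(x)=\frac1{h^{m+1}t}\int_0^tK^{(m)}\Big(\frac{x-X_s}h\Big)ds,$$

with no lower restriction on the bandwidth.

**Corollary 3.6.** *Suppose that $C_2$ and $G_2$ hold and that $f$ is continuously differentiable. Let $m\ge1$, let $K$ be a compactly supported $C^m$ kernel and let $I\subseteq(l,r)$ be a compact interval. There are $h_0\in(0,1)$ and a coupling on a neighbourhood of $I$ such that, almost surely, uniformly in $x\in I$ and $0<h\le h_0$,*

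$$\hat f^{(m)}_{t,h}(x)-E\hat f^{(m)}_{t,h}(x)=\frac1{th^m}\int K^{(m)}(z)(fG_t)(x-hz)\,dz+O\bigg(\frac{\log t}{\sqrt t}\sqrt{\frac{\log(1/h)}{th^{2m-1}}}\bigg).$$

*Proof.* Apply theorem 3.2 on a compact neighbourhood $I'$ of $I$. The remainder equals $t^{-1}h^{-m}\int K^{(m)}(z)(fR_t)(x-hz)\,dz$. Since $\int K^{(m)}=0$ and $f$ is Lipschitz on $I'$, it is bounded by $Ct^{-1}h^{-m}\omega(h)\|R_t\|_{I'}$. $\square$

## 4 Proofs

### 4.1 Preliminaries

For theorems 3.1–3.3 we take $x_0$ to be the point $x$ in the statement. The constants $c,C>0$ may change from line to line.

We work in the coordinate $u=S(x)$ and put $\ell_t(u)=tf_t(x)/f(x)$ and $\bar\mu=\mu\circ S^{-1}$. By (2.1) and the occupation formula, $\ell$ is the local time of the local martingale $Y=S(X)$, which is a time-changed Brownian motion. Moreover, $t=\int\ell_t\,d\bar\mu$.

Let $\tau_s=\inf\{t:\ell_t(0)>s\}$ and $Z_i=\ell_{\tau_i}-\ell_{\tau_{i-1}}$. The $Z_i$ are i.i.d. By the second Ray–Knight theorem [19, chapter XI], $(Z_i(u))_{u\ge0}$ and $(Z_i(-u))_{u\ge0}$ are independent solutions of

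$$dZ(u)=2\sqrt{Z(u)}\,dB(u),\qquad Z(0)=1. \tag{4.1}$$

A sum of independent solutions of this equation is again a solution, with the initial values added. A solution started at $z$ is a martingale, is eventually absorbed at $0$, and satisfies

$$E\,e^{\theta Z(u)}=\exp\Big(\frac{\theta z}{1-2\theta u}\Big),\qquad\theta<\frac1{2u}. \tag{4.2}$$

The process $\tau-\tau_0$ is a subordinator, whose Lévy measure we call $\Pi$. Its increments $\tau_i-\tau_{i-1}=\int Z_i\,d\bar\mu$ have mean $1$.

Fix $0<a_0\le a\le\infty$ with $a_0<\infty$, and put

$$\|g\|=\sup_{|u|\le a}\frac{|g(u)|}{1+|u|}+[g]_{[-a_0,a_0]}.$$

By a *Wiener process* we mean a continuous, centered Gaussian field $\Lambda_t(u)$ with $\Lambda_0=0$, stationary independent increments in $t$, and $\|\Lambda_1\|<\infty$ a.s. Real Brownian motions are included, as fields that are constant in $u$.

We use four standard facts.

**(a)** Let $\xi$ and $\xi'$ have the same law, and let $\eta'$ be defined jointly with $\xi'$, all with values in Polish spaces. Then some function $\eta$ of $\xi$ and an independent uniform variable satisfies $(\xi,\eta)\overset d=(\xi',\eta')$ [11, theorem 6.10]. We extend probability spaces accordingly.

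**(b)** For a Wiener process, $\sup_{t\le1}\|\Lambda_t\|$ has a Gaussian tail, by Fernique's theorem and Lévy's inequality [14]. A union bound over pairs of integers and the Borel–Cantelli lemma then give

$$\sup_{0\le s\le s'\le t}\frac{\|\Lambda_{s'}-\Lambda_s\|}{\sqrt{1+s'-s}}=O(\sqrt{\log t})\quad\text{a.s.} \tag{4.3}$$

**(c)** A continuous local martingale $M$ with $M_0=0$ satisfies $P(\sup|M|>y,\ \langle M\rangle_\infty\le\theta)\le2e^{-y^2/2\theta}$ [19].

**(d)** Let $V$ be a subordinator. If $V_1$ has an exponential moment, there is a Brownian motion $W^V$ with the same variance such that $V_s-sEV_1-W^V_s=O(\log s)$ a.s. If $EV_1^p<\infty$ for some $p>2$, the same holds with error $o(s^{1/p})$. At integer times this is the theorem of [12, 16], and monotonicity extends it to all $s$. By (a), we may take $W^V$ to be a function of $V$ and an independent uniform variable.

The last assertion of the following lemma is known (see [15]). We include a short proof.

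**Lemma 4.1.** *We have $P(T_{x_0}>t)=\int(z-t)^+\,\Pi(dz)$. Hence $E\,T_{x_0}^{p-1}$, $\int_1^\infty z^p\,\Pi(dz)$ and $E(\tau_1-\tau_0)^p$ are finite together, and likewise for the existence of exponential moments. Exponential moments exist if and only if $G_2$ holds.*

*Proof.* Consider the fraction of times $s\in[0,T]$ for which $X$ avoids $x_0$ during $[s,s+t]$. Its expectation is $P(T_{x_0}>t)$. The law of large numbers for the jumps of $\tau$ shows that it converges a.s. to $\int(z-t)^+\Pi(dz)$. Bounded convergence gives the formula. The moment statements follow from Fubini's theorem and the usual moment criterion for Lévy processes.

The diffusion is $\mu$-symmetric, with Dirichlet form $\mathcal E(g)=\frac12\int\sigma^2(g')^2d\mu$. Let $P^\circ_t$ be its semigroup killed at $x_0$. For bounded $g$,

$$\langle g,P^\circ_tg\rangle\le\|g\|_\infty^2P(T_{x_0}>t),$$

with equality for $g=1$. By the spectral theorem, $T_{x_0}$ therefore has an exponential moment if and only if $\|g-g(x_0)\|^2_{L^2(\mu)}\le C\mathcal E(g)$ on the domain of $\mathcal E$.

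This inequality implies $\operatorname{Var}_\mu g\le C\mathcal E(g)$. The converse follows from the local Sobolev inequality $|g(x_0)-\int g\,d\mu|^2\le C(\operatorname{Var}_\mu g+\mathcal E(g))$. Finally, the variance inequality is equivalent to $G_2$, again by the spectral theorem. $\square$

### 4.2 Proof of theorem 3.1 and of necessity in theorems 3.2 and 3.3

Write $v=v(x)$ and fix $\varepsilon\in(0,1/2)$. For integer $t$, take $\lfloor t/w\rfloor$ disjoint intervals of length $w=\frac v2\log t$ in $[0,t]$. The increments of $G(x)$ over these intervals are independent. Each is below $-(1-\varepsilon)v\log t$ with probability $t^{-(1-\varepsilon)^2+o(1)}$. By the Borel–Cantelli lemma, at least one of them is below this level for all large $t$.

Local time is nondecreasing, so the increment of $\ell_s(0)-s$ over that interval is at least $-w$. It follows that

$$2R_t^*(x)\ge(1-\varepsilon)v\log t-w=(\tfrac12-\varepsilon)v\log t.$$

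This proves the first assertion.

During an interval in which $X$ avoids $x$, the process $\ell_s(0)-s$ decreases at unit speed. So (4.3) gives, for large $t$,

$$2R_t^*(x)\ge\zeta_t(x)-C\sqrt{(1+\zeta_t(x))\log t}\ge\tfrac12\zeta_t(x)-C\log t.$$

Since $\log t=O(R_t^*(x))$ by the first assertion, the second follows.

Now let $\Delta_k$ be the largest jump of $\tau$ in $(k-1,k]$. These variables are i.i.d., with $P(\Delta_k>z)=1-e^{-\Pi(z,\infty)}$. Also $\Delta_k\le\zeta_{\tau_k}(x)$ and $\tau_k/k\to1$.

If $R_t(x)=O(\log t)$, then $\Delta_k=O(\log k)$. The zero-one law and the second Borel–Cantelli lemma give a constant $C$ with $\sum_kP(\Delta_1>C\log k)<\infty$. Hence $\Pi$ has an exponential moment on $(1,\infty)$.

If $R_t(x)=O(t^{1/p})$, we find in the same way that $\sum_kP(\Delta_1>Ck^{1/p})<\infty$, so that $\int_1^\infty z^p\Pi(dz)<\infty$. By lemma 4.1, statement 2 implies statement 1 in both theorems.

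Statement 3 trivially implies statement 2, so it remains to construct the couplings.

### 4.3 A rotation inequality

Let $N=2^n$. For $z\in[0,\infty)^N$ and $J\subseteq\{1,\dots,N\}$, put

$$z(J)=\sum_{i\in J}z_i,\qquad\xi_k(z)=(\sqrt{z_1},\dots,\sqrt{z_k},0,\dots,0).$$

We write $\mathbf 1=(1,\dots,1)$.

**Lemma 4.2.** *There are orthogonal matrices $U(z)$, measurable in $z$, with the following property. For every $k\le N$ there is a partition $J_0,\dots,J_n$ of $\{1,\dots,N\}$, not depending on $z$, such that*

$$q_k(z):=|\xi_k(z)-U(z)^\top\xi_k(\mathbf 1)|^2\le C_0\sum_{j=0}^n\Big(\sqrt{z(J_j)}-\sqrt{|J_j|}\Big)^2. \tag{4.4}$$

*The constant $C_0$ is absolute.*

*Proof.* We attach a unit vector $e_J$ to each dyadic interval $J$, starting with the coordinate vectors for singletons. If $J$ has left and right halves $J'$ and $J''$, choose $\theta\in[0,\pi/2]$ with

$$\big(\sqrt{z(J')},\sqrt{z(J'')}\big)=\sqrt{z(J)}\,(\cos\theta,\sin\theta),$$

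taking $\theta=\pi/4$ if $z(J)=0$. Set

$$e_J=\cos\theta\,e_{J'}+\sin\theta\,e_{J''},\qquad g_J=\sin\theta\,e_{J'}-\cos\theta\,e_{J''}.$$

By induction, $\sqrt{z(J)}\,e_J=(\sqrt{z_i}1_{i\in J})_i$. The vectors $g_J$, together with $e_{\{1,\dots,N\}}$, form an orthonormal basis. Let $U(z)$ map this basis to the corresponding basis for $\mathbf 1$. Then $q_k(z)$ is the squared distance between the coefficient vectors of $\xi_k(z)$ and $\xi_k(\mathbf 1)$, each taken in its own basis.

Let $\{k\}=A_0\subset\dots\subset A_n$ be the dyadic intervals containing $k$. Put $J_0=A_0$ and $J_j=A_j\setminus A_{j-1}$. Each $J_j$ is either contained in $\{1,\dots,k\}$ or disjoint from it. Set $\epsilon_j=1$ in the first case and $\epsilon_j=0$ in the second, and write

$$y_j=\sqrt{z(J_j)},\qquad M_j=\sum_{i\le j}y_i^2,\qquad L_j=\sum_{i\le j}\epsilon_iy_i^2.$$

Since $\xi_k(z)=\sum_j\epsilon_jy_je_{J_j}$, only its coefficients on $e_{A_n}$ and $g_{A_1},\dots,g_{A_n}$ can be nonzero. The first is $L_n/\sqrt{M_n}$. Up to signs that do not depend on $z$, the others are

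$$c_j=y_j\sqrt{\frac{M_{j-1}}{M_j}}\Big(\frac{L_{j-1}}{M_{j-1}}-\epsilon_j\Big).$$

A coefficient is $0$ when one of its denominators vanishes. Note that $|c_j|\le y_j$.

Let a star denote the value at $z=\mathbf 1$, and put $d_j=y_j-y_j^*$ and $\Sigma=\sum_jd_j^2$. As a function of $y$, the coefficient $L_n/\sqrt{M_n}$ is continuous and has gradient of length at most $3$ away from the origin. It thus contributes at most $9\Sigma$ to $q_k(z)$.

For $j\ge1$, put $\delta_j=2^{-j}\sum_{i\le j}|y_i^2-y_i^{*2}|$. We have

$$c_j=2^{j/2}\,\Psi\big(2^{-j}y_j^2,\,2^{-j}M_{j-1},\,2^{-j}L_{j-1}\big),\qquad\Psi(s,t,w)=\sqrt{\frac{st}{s+t}}\Big(\frac wt-\epsilon_j\Big).$$

The first two arguments have starred value $1/2$, and all three are within $\delta_j$ of their starred values. The function $\Psi$ is Lipschitz on $[\frac14,\frac34]^2\times[0,1]$. Hence $|c_j-c_j^*|\le C2^{j/2}\delta_j$ if $\delta_j\le1/4$. Otherwise we use $|c_j-c_j^*|\le y_j+y_j^*\le|d_j|+2\cdot2^{j/2}$. In both cases,

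$$|c_j-c_j^*|\le|d_j|+C2^{j/2}\min(\delta_j,1).$$

Since $|y_i^2-y_i^{*2}|\le2\cdot2^{i/2}|d_i|+d_i^2$, this yields

$$|c_j-c_j^*|\le C\sum_{i\le j}2^{(i-j)/2}|d_i|+C\min\big(2^{-j/2}\Sigma,\,2^{j/2}\big).$$

By Young's convolution inequality, the squares of the first terms sum to at most $C\Sigma$. For the second terms, splitting the sum at $2^j=\Sigma$ gives $\sum_j\min(2^{-j}\Sigma^2,2^j)\le4\Sigma$. $\square$

### 4.4 Two couplings

In this section we divide $\mathbb N$ into consecutive blocks of lengths $N=2^n$, for $n=2,4,8,\dots$, and work on each block separately. It suffices to bound the errors of all partial sums within a block by $Cn$, outside an event of probability $C2^{-n}$. Indeed, by the Borel–Cantelli lemma the accumulated error at an index $k$ in that block is then $O(2+4+\dots+n)=O(\log k)$.

The first lemma is a function-valued version of a result of [17] on Poisson clocks.

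**Lemma 4.3.** *Let $z_i\ge0$ be i.i.d. with mean $1$ and an exponential moment, and measurable with respect to a $\sigma$-field $\mathcal A$. Let $\Lambda$ be a Wiener process independent of $\mathcal A$. Then there are i.i.d. copies $\eta_i$ of $\Lambda_1$, jointly independent of $\mathcal A$, such that*

$$\Big\|\Lambda_{z_1+\dots+z_k}-\sum_{i\le k}\eta_i\Big\|=O(\log k)\quad\text{a.s.}$$

*Proof.* Write the successive increments of $\Lambda$ as $\sqrt{z_i}\gamma_i$, using a fresh copy $\gamma_i$ of $\Lambda_1$ when $z_i=0$. Given $\mathcal A$, the $\gamma_i$ are i.i.d. copies of $\Lambda_1$. On each block put $\eta=U(z)\gamma$. By rotation invariance, the $\eta_i$ have the same conditional law as the $\gamma_i$. The error of the $k$-th partial sum in the block is conditionally distributed as $\sqrt{q_k(z)}\,\Lambda_1$.

If $|\sqrt{z(J)}-\sqrt{|J|}|>y$, then $|z(J)-|J||>y\max(y,\sqrt{|J|})$. By Bernstein's inequality, this has probability at most $2e^{-cy^2}$, uniformly in $J$. The terms in (4.4) are independent, so $E\,e^{cq_k(z)}\le3^{n+1}$ for a suitable $c$.

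Thus $\max_kq_k(z)\le Cn$ outside an event of probability $2^{-n}$. The Gaussian tail of $\|\Lambda_1\|$ and a union bound over $k$ now bound all errors in the block by $Cn$, with the required probability. $\square$

We also need the following form of the usual chaining bound.

**Lemma 4.4.** *Let $\Xi$ be a continuous process on a compact interval $J$, with values in a normed space. Suppose that an event $A$ and a number $\theta>0$ satisfy*

$$P\big(|\Xi(u)-\Xi(u')|>y\sqrt{\theta|u-u'|},\,A\big)\le2e^{-y^2/2}$$

*for all $u,u'\in J$ and $y>0$. Then $P([\Xi]_J>Cy\sqrt\theta,\,A)\le e^{-y^2}$ for $y\ge1$, where $C$ depends only on $J$.*

*Proof.* For each $j\ge0$, divide $J$ into $2^j$ equal parts. The probability that $A$ occurs and, for some $j$, the increment over some part exceeds $3(y+\sqrt j)\sqrt{\theta|J|2^{-j}}$ is at most $\sum_j2^{j+1}e^{-9(y^2+j)/2}\le e^{-y^2}$. On the rest of $A$, sum these bounds over the dyadic decomposition of $[u,u']$, which uses at most two parts of each length. $\square$

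The next lemma is the central step. In its statement the norm is restricted to $u\ge0$.

**Lemma 4.5.** *Let $Z_i$ solve (4.1) with independent Brownian motions $B_i$. Let $\rho$ be a bounded measurable function with $\int_0^au\rho(u)^2du<\infty$. There are independent standard Brownian motions $\tilde B_i$, measurable with respect to $(B_i)_{i\ge1}$, such that the processes*

$$H_k(u)=\sum_{i\le k}\big(Z_i(u)-1-2\tilde B_i(u)\big)$$

*satisfy $\|H_k\|+|\int_0^a\rho\,dH_k|=O(\log k)$ a.s.*

*Proof.* Consider one block, relabelled as $\{1,\dots,N\}$, and write $Z$ and $B$ for the corresponding vectors. Define

$$\tilde B(u)=\int_0^uU(Z(w))\,dB(w).$$

By Lévy's characterization, $\tilde B$ is a standard Brownian motion in $\mathbb R^N$. Different blocks are independent. Within the block,

$$H_k(u)=2\int_0^u\big\langle\xi_k(Z)-U(Z)^\top\xi_k(\mathbf 1),\,dB\big\rangle,\qquad\langle H_k\rangle_u=4\int_0^uq_k(Z(w))\,dw. \tag{4.5}$$

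For a set $J$ of indices, $Z_J=\sum_{i\in J}Z_i$ solves the equation in (4.1) with initial value $|J|$. Apply Doob's inequality to the submartingale $e^{\theta Z_J}$ and use (4.2), choosing $1-2\theta u=\sqrt{|J|/z'}$ to bound the probability of reaching a level $z'$. This gives

$$P\Big(\sup_{w\le u}\big|\sqrt{Z_J(w)}-\sqrt{|J|}\big|>y\Big)\le2e^{-y^2/2u}.$$

Put $Q_k(u)=\sup_{w\le u}q_k(Z(w))$. The sets in (4.4) are disjoint, so independence yields

$$E\exp\Big(\frac{Q_k(u)}{4C_0u}\Big)\le3^{n+1},\qquad u>0. \tag{4.6}$$

In particular, $P(Q_k(u)>Cnu)\le8^{-n}$ for every $k$ and $u$. We now bound the three parts of the error.

*The weighted supremum.* For $0\le j\le3n$, relations (4.5), (4.6) and fact (c) give $\sup_{u\le2^j}|H_k(u)|\le Cn2^j$ outside an event of probability $C8^{-n}$.

For $j>3n$ we use $q_k(z)\le2(z_1+\dots+z_k+k)$, which implies $E\,H_k(u)^2\le16Nu$. By Doob's inequality,

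$$P\Big(\sup_{u\le2^j}|H_k(u)|>2^j\Big)\le16N2^{-j}.$$

Summing over $j$ and $k$, we obtain $\max_k\sup_u|H_k(u)|/(1+u)\le Cn$ outside an event of probability $C2^{-n}$.

*The modulus.* On the event $\{Q_k(a_0)\le Cn\}$, the bracket of $H_k$ grows at rate at most $4Cn$ on $[0,a_0]$. By (c) and lemma 4.4 with $y=2\sqrt n$, we have $[H_k]_{[0,a_0]}\le Cn$ outside an event of probability $C8^{-n}$.

*The integral.* The bracket of $\int_0^a\rho\,dH_k$ is at most $4\int_0^a(Q_k(u)/u)\,u\rho(u)^2du$. Apply Jensen's inequality for the probability measure proportional to $u\rho(u)^2du$, and then (4.6). This bounds the bracket by $Cn$ outside an event of probability $8^{-n}$. By (c), the integral is at most $Cn$ in absolute value outside an event of probability $C8^{-n}$.

A union bound over $k$ in the last two estimates finishes the proof. $\square$

### 4.5 Proof of theorem 3.5 and of sufficiency in theorems 3.2 and 3.3

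For theorems 3.2 and 3.3, assume statement 1 and take $a=a_0<\infty$ with $S(I)\subseteq[-a,a]$. Since $S$ is Lipschitz on $I$, we have $\|g\circ S\|_I\le C\|g\|$. For theorem 3.5, take $a=\infty$ and $a_0=1$, and note that

$$v(x)=4\int_l^xF^2\,dS+4\int_x^r(1-F)^2\,dS\ge c(1+|S(x)|).$$

Call a quantity *negligible* if its norm is a.s. $O(\log t)$ in the case of theorems 3.2 and 3.5, or a.s. $o(t^{1/p})$ in the case of theorem 3.3. We must construct $G$, written in the coordinate $u$, such that $\ell_t-t-G_t$ is negligible. First we control the local time between regeneration times.

**Lemma 4.6.** *Almost surely, $\|\ell_{\tau_0}\|<\infty$ and $\sup_{\tau_{i-1}\le t\le\tau_i}\|\ell_t-\ell_{\tau_{i-1}}\|=O(\log i)$.*

*Proof.* By Itô's formula, $\exp(Z_i(\pm u)/(2+2u))$ is a positive local martingale in $u\ge0$. Hence $\sup_uZ_i(u)/(1+|u|)$ has an exponential tail. Since local time increases with $t$, this controls the first part of the norm.

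For the second part, consider

$$\Xi(u)=\Big(2\int_{\tau_{i-1}}^t1_{\{Y_s>u\}}\,dY_s\Big)_{\tau_{i-1}\le t\le\tau_i},$$

with the supremum norm in $t$. By Tanaka's formula, $\ell_t-\ell_{\tau_{i-1}}$ differs from $-\Xi$ by a function of $u$ that is $2$-Lipschitz. The total bracket of $\Xi(u)-\Xi(u')$ is $4|\int_u^{u'}Z_i(w)\,dw|$.

Apply (c) and lemma 4.4 with $\theta=y^2$ and $A=\{4\sup_{|u|\le a_0}Z_i(u)\le y^2\}$. We find that the modulus exceeds $Cy^2$ with probability at most $Ce^{-cy^2}$. The Borel–Cantelli lemma gives the second assertion. The same argument on $[0,\tau_0]$ gives the first, because $\ell_{\tau_0}$ is a.s. bounded. $\square$

*Step 1: approximation at the times $\tau_k$.* For $u\ge0$, put $\rho_+(u)=\bar\mu(u,\infty)$ and $\rho_-(u)=\bar\mu(-\infty,-u)$. Condition $C_2$ says that $\int_0^\infty\rho_\pm^2\,du<\infty$, and $C_3$ says that $\int_0^\infty u\rho_\pm^2\,du<\infty$. In every case, therefore, $\int_0^au\rho_\pm^2\,du<\infty$.

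Suppose that $a<\infty$. Start the equation in (4.1) from the value $z$ at level $a$. By additivity, the laws of $\int_a^\infty Z\,d\bar\mu$ form a convolution semigroup in $z$. Let $V^+$ be the corresponding subordinator. It has mean $\rho_+(a)$ and variance $4\int_a^\infty\rho_+^2\,du$ per unit time. Define $V^-$ in the same way on the negative half-line, and put $\Theta_k^\pm=\sum_{i\le k}Z_i(\pm a)$.

By the Markov property at the levels $\pm a$ and fact (a), we may assume that

$$\sum_{i\le k}\int_{\pm u>a}Z_i\,d\bar\mu=V^\pm(\Theta_k^\pm).$$

Here $V^+$, $V^-$ and the Brownian motions $B_i^\pm$ that drive $Z_i(\pm u)$ for $u\le a$ are all independent. Since $\tau_1-\tau_0\ge V^\pm(1)$ on the event $\{Z_1(\pm a)\ge1\}$, which is independent of $V^\pm$ and has positive probability, $V^\pm(1)$ has the moments provided by lemma 4.1.

Integration by parts gives

$$\tau_k-\tau_0-k=\sum_\pm\Big(\sum_{i\le k}\int_0^a\rho_\pm(u)\,dZ_i(\pm u)+V^\pm(\Theta_k^\pm)-\rho_\pm(a)\Theta_k^\pm\Big). \tag{4.7}$$

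If $a=\infty$, this holds without the terms involving $\Theta_k^\pm$.

We treat the two signs independently. Lemma 4.5 provides Brownian motions $\tilde B_i^\pm$. If $a<\infty$, we apply (d) to $V^\pm$, and then lemma 4.3 to the resulting Brownian motion, with $z_i=Z_i(\pm a)$ and $\mathcal A=\sigma(B_i^\pm:i\ge1)$. This provides i.i.d. centered normal variables $\eta_i^\pm$ of variance $4\int_a^\infty\rho_\pm^2\,du$, independent of the $\tilde B_i^\pm$. Because $\Theta_k^\pm/k\to1$, the difference

$$V^\pm(\Theta_k^\pm)-\rho_\pm(a)\Theta_k^\pm-\sum_{i\le k}\eta_i^\pm$$

is negligible. If $a=\infty$, put $\eta_i^\pm=0$. Now define

$$\beta_i=\sum_\pm\Big(2\int_0^a\rho_\pm\,d\tilde B_i^\pm+\eta_i^\pm\Big),\qquad\Lambda_k(\pm u)=\sum_{i\le k}\big(2\tilde B_i^\pm(u)-\beta_i\big).$$

By (4.7) and lemmas 4.5 and 4.6,

$$\ell_{\tau_k}-\tau_k-\Lambda_k\quad\text{is negligible.} \tag{4.8}$$

The summands of $\Lambda_k$ are i.i.d. and Gaussian, and their norm is finite by Lévy's modulus theorem. Their law is unchanged if $\eta_i^\pm$ is replaced by $2\int_a^\infty\rho_\pm\,d\tilde B_i^\pm$. After this replacement, the value at $S(x)$ is a Wiener integral of $2(1_{(x,r)}-F)\circ S^{-1}$, with the sign reversed on the positive half-line. The covariance is thus

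$$4\int(1_{(x,r)}-F)(1_{(y,r)}-F)\,dS=\langle\lambda_x,\lambda_y\rangle_{L^2(\mu)}.$$

By (a), we extend $(\Lambda_k)$ to a Wiener process $(\Lambda_s)_{s\ge0}$ with the law required of $G$.

*Step 2: replacing the regeneration clock.* Define $k=k(t)$ by $\tau_k\le t<\tau_{k+1}$, so that $k/t\to1$. Evaluating (4.8) at $u=0$ shows that $\tau_k-(k-\Lambda_k(0))$ is negligible. By (4.3), so is $\tau_{k+1}-\tau_k$. Together with lemma 4.6, this shows that

$$\ell_t-t-\Lambda_k\quad\text{and}\quad k-\Lambda_k(0)-t\quad\text{are negligible.} \tag{4.9}$$

As in the approximation of renewal processes [8], we introduce

$$\nu_t=\inf\{s:s-\Lambda_s(0)>t\}.$$

This is an inverse Gaussian subordinator. The variable $\nu_1$ has mean $1$, variance $v(x_0)$ and an exponential moment. Moreover, $\Lambda_{\nu_t}(0)=\nu_t-t$.

Put $j=\lfloor t\rfloor$ and $d=|k-\nu_j|$. By (4.9) and (4.3), $d$ is at most $C\sqrt{(1+d)\log t}$ plus a negligible term, so $d$ is negligible. A second application of (4.3) shows that $\Lambda_k-\Lambda_{\nu_j}$ is negligible. Hence

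$$\ell_t-t-\Lambda_{\nu_j}\quad\text{is negligible.} \tag{4.10}$$

*Step 3: removing the clock.* Let $\phi(u)=E[\Lambda_1(u)\Lambda_1(0)]/v(x_0)$. This function has finite norm, by (b). Write $\Lambda=\phi\Lambda(0)+\Lambda^\circ$. Then $\Lambda^\circ$ is a Wiener process independent of $\Lambda(0)$, and

$$\Lambda_{\nu_j}=\phi\,(\nu_j-j)+\Lambda^\circ_{\nu_j}.$$

By (d), there is a Brownian motion $W^\nu$ of variance $v(x_0)$ such that $\nu_j-j-W_j^\nu=O(\log j)$ and the pair $(\nu,W^\nu)$ is independent of $\Lambda^\circ$.

Apply lemma 4.3 to $\Lambda^\circ$, with $z_i=\nu_i-\nu_{i-1}$ and $\mathcal A=\sigma(\nu,W^\nu)$. We obtain i.i.d. copies $\eta_i^\circ$ of $\Lambda_1^\circ$, independent of $W^\nu$. The sequence

$$G_j=\phi W_j^\nu+\sum_{i\le j}\eta_i^\circ$$

therefore has the same law as $(\Lambda_j)$, and $\|\Lambda_{\nu_j}-G_j\|=O(\log j)$ a.s.

Finally, extend $(G_j)$ to a Wiener process by (a). By (4.3) and (4.10), $\ell_t-t-G_t$ is negligible. This completes the proof of theorems 3.2, 3.3 and 3.5.
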